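# Logarithmic entanglement replaces the whole input: exact and robust quantum advantage in sequence translation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Entanglement can reduce the information that a sequence model must carry from one part of its input to another. Zhao and Deng proved this for a translation task that is solved perfectly with linearly many Bell pairs and that needs classical models of linear size. We reduce the entanglement exponentially and raise the classical cost to its largest possible value. For every $\varepsilon>0$ we give an explicit task on two uniformly random $n$-bit halves that is solved with certainty using $O(\log n)$ Bell pairs and no communication. A classical model that exchanges at most $(1-\varepsilon)n$ bits between the halves, in any number of rounds, scores at most $\varepsilon$. With $\varepsilon n$ Bell pairs and constant depth, the same construction forces the classical score down to $2^{-\Omega(n)}$. The logarithmic separation persists, with quantum score $1-o(1)$, when the Bell pairs suffer any constant Pauli noise below the hashing bound.

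## I. Introduction

Unconditional quantum advantages in machine learning usually rest on a bottleneck in the flow of information. A model that reads a sequence in order must summarize the beginning before it sees the end. Quantum models can make do with smaller summaries, as has been shown for sequence learning [2] and for processing streams of classical samples [3].

Zhao and Deng [1] obtained such an advantage from entanglement. Their task repeats the magic square game $n$ times. A quantum model with $O(1)$ parameters and $2n$ Bell pairs always succeeds, while a communication-bounded classical model needs size $\Omega(n)$ to score $2^{-o(n)}$. Each Bell pair thus replaces only a constant number of classical bits. They asked how efficient this exchange can be.

Communication complexity gives several partial answers. Brassard, Cleve and Tapp [4] replaced $\Omega(n)$ bits by $\log n$ Bell pairs, but their bound requires the classical players never to err. Gavinsky [5] allowed errors and obtained a lower bound of $\widetilde\Omega(n^{1/4})$ against polylogarithmic entanglement. Montanaro [6] reached $\log n$ versus $\Omega(n)$ for a sampling problem. Göös, Gur, Jain and Li [7] gave an exponential separation for a verifiable total search problem.

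Two recent results are the closest to ours. Anselm, Ding, Gilboa and Grewal [8] found a total search problem that a $\log n$-qubit message solves with probability $3/4$ and that needs $\Omega(n)$ classical bits. For *exact* quantum protocols, Ye [9] obtained $O(\log n)$ versus $\Omega(n^{1-\varepsilon})$, using a promise problem and quantum interaction.

Here we construct a family of translation tasks in which the number of Bell pairs ranges from logarithmic to linear. The linear end strengthens Theorem 1 of Ref. [1], and the logarithmic end goes beyond the results above.

There are three improvements. First, a linear bounded-error lower bound is achieved against a quantum model that has score exactly one, uses $O(\log n)$ Bell pairs, and needs neither communication nor a promise. Second, the lower bound has the optimal leading constant. It can be made $n-O(n^\gamma)$ for any $\gamma>0$, and $n$ bits always suffice. Third, $O(\log n)$ *noisy* pairs are enough, still without communication. The noise-robust linear separations in Refs. [1, 10] use linearly many pairs.

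Several ingredients are borrowed. The quantum strategy, a partition measurement followed by Hadamard gates, is modeled on Gavinsky's [5]. We generate the partitions with Trevisan's extractor [11, 12]. Pseudorandom linear maps have been used before to shorten the inputs of hard problems [13, 14]. Comparing rectangles under planted intersections goes back to Razborov [15], and Klauck [16] used inputs with additional intersections as a normalization constraint. Our proof combines these ideas in a moment inequality that holds even when only $O(n^\gamma)$ bits of entropy remain. It tensorizes without the constant-factor loss of general direct product theorems such as Ref. [17].

## II. Results

### A. Framework and models

We use the framework of Ref. [1]. A translation task is a predicate $R(x,y)$ on an input $x$ and an output $y$. The input consists of two halves $x^A,x^B\in\{0,1\}^n$. The score of a model is
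$$S(\mathcal M)=\Pr[R(x,\mathcal M(x))=1]$$
for uniformly random $x$.

A classical model has *communication capacity* $c$ if players $A$ and $B$, holding $x^A$ and $x^B$, can run it by exchanging at most $c$ bits. Shared randomness, local computation and the number of rounds are unrestricted. Either player may produce any output bit. A model that reads its input in order with $M$ bits of state has $c\le M$, and one that makes $j$ passes has $c\le 2jM$. Lower bounds on $c$ therefore bound the size of the communication-bounded models of Ref. [1].

A quantum model starts from Bell pairs shared between the halves, and each half is then processed locally. Its gates come from a fixed finite set, and each gate may be switched on by one input bit. With weight sharing, this is $O(1)$ parameters in the convention of Ref. [1]. Since wiring could conceal a large table, the circuits in Theorem 1 are also generated by one fixed program in logarithmic space.

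### B. Quantum advantage in inference

Split each half into $r$ blocks of $m$ bits, so that $n=mr$. We use explicit linear maps, indexed by a seed $u\in\mathbb F_2^d$ with $d=O(\log m)$. They assign to a block $x$ an address $a_u(x)\in\mathbb F_2^{d+O(1)}$ and a bit $s_u(x)$.

On corresponding blocks $x$ and $x'$, the players output $(w^A,\alpha^A)$ and $(w^B,\alpha^B)$. Put $w=w^A+w^B$ and $\alpha=\alpha^A+\alpha^B$. The block is translated correctly if
$$
\sum_{u:\;a_u(x)+a_u(x')=w}(-1)^{s_u(x)+s_u(x')+\alpha\cdot u}\ \neq\ 0. \tag{1}
$$
The *interference translation task* $R$ requires this in all $r$ blocks. Validity can be checked in time polynomial in $n$.

**Theorem 1 (Quantum advantage without noise).** *For every $\gamma\in(0,1/2]$ there are constants $\eta>0$ and $m_0$ such that, for all $m\ge m_0$ and $r\ge1$, the task $R$ with $n=mr$ has the following properties.*

*(a) An $O(1)$-parameter quantum model with $O(r\log m)$ Bell pairs and no communication has score $1$. It can run in one pass with $O(r\log m)$ qubits and bits in total. With more ancillas, it can run in depth $O(\log m)$.*

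*(b) Every classical model of capacity $c$ satisfies*
$$
S(\mathcal M_C)\le\exp\!\Big[-\eta r\Big(1-\frac cn-5m^{\gamma-1}\Big)\Big]. \tag{2}
$$

*(c) If $r=1$ and $c\le n-4n^\gamma$, then $S(\mathcal M_C)\le1-\eta/2$.*

Taking either $r$ or $m$ to be a large constant, and ignoring $O(1)$ leftover input bits, gives the two ends of the family.

**Corollary 1.** *For every $\varepsilon>0$ and all large $n$ there are two tasks with quantum score $1$ and the following parameters. The implied constants depend on $\varepsilon$.*

| Task | Bell pairs | Depth | Classical score when $c\le(1-\varepsilon)n$ |
|---|---|---|---|
| $r$ constant | $O(\log n)$ | $O(\log n)$ | at most $\varepsilon$ |
| $m$ constant | at most $\varepsilon n$ | $O(1)$ | $2^{-\Omega(n)}$ |

The second row recovers the noiseless theorem of Ref. [1] with fewer Bell pairs and a nearly maximal classical cost. In the first row the entire quantum memory is logarithmic, even counting the Bell pairs.

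Player $A$ can also prepare the pairs and send one half of each to $B$, together with the output. Part (c) therefore gives a total relation with exact one-way quantum complexity $O(\log n)$ and two-way randomized complexity at least $n-4n^\gamma$ at a small constant error.

We next let the Bell pairs be noisy. A *$\pi$-noisy pair* is a Bell pair with a Pauli error, drawn from a distribution $\pi$, on one qubit. Different pairs are independent. Write $H(\pi)$ for the Shannon entropy of $\pi$.

**Theorem 2 (Quantum advantage with noise).** *Fix $\pi$ with $H(\pi)<1$, and fix $\delta\in(0,1)$. For all large $m$ and all $r\ge1$ there is a task $R_\pi$ with $n=mr$ and the following properties. A quantum model with $O(r\log m)$ $\pi$-noisy pairs, ideal local gates and no communication succeeds on every input with probability $1-m^{-\Omega(r)}$. Every classical model with $c\le(1-\delta)n$ has score $2^{-\Omega(r)}$.*

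This covers depolarization of strength up to $0.189$ on one qubit of each pair. Ref. [1] puts noise on every gate, so its threshold of $0.0064$ is not directly comparable. Supplementary Sec. S2F treats noisy gates, at a polylogarithmic cost in qubits.

### C. Efficiency of the use of entanglement

Two standard simulations show that both rows of Corollary 1 use the optimal number of Bell pairs, up to constant factors. Suppose a non-communicating quantum model uses $k$ pairs and has score $1$. Classically, $A$ can sample an output and compute the resulting $k$-qubit state $\sigma$ of $B$.

If $B$ simply uses the maximally mixed state, the score is at least $2^{-k}$, because $I/2^k\succeq2^{-k}\sigma$. A classical score of $2^{-\Omega(n)}$ therefore requires $k=\Omega(n)$.

Alternatively, $A$ can sample a pure state from a decomposition of $\sigma$ and send the nearest point of a $\delta$-net. This costs $O(2^k\log(1/\delta))$ bits and scores at least $1-\delta$ [6]. A linear lower bound at constant error therefore requires $k\ge\log n-O(1)$.

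## III. Discussion

Logarithmically many Bell pairs can replace almost all of the information in half of a sequence, with no loss of accuracy. This answers the efficiency question of Ref. [1] for tasks with perfect quantum score, up to a constant factor in the number of pairs.

Our constants are very large, so the results are asymptotic and are not a proposal for an experiment. In particular, the bounded-error separation of Ref. [8] uses fewer qubits by a constant factor. We also make no claim about training.

Three questions remain. First, can $O(\log n)$ pairs force a classical score of $n^{-\Omega(1)}$ against linear communication? Theorem 1 achieves this with $O(\log^2n)$ pairs. Second, can the term $4n^\gamma$ be reduced to $O(\log n)$? Third, is the logarithmic end attainable in constant depth?

## IV. Methods

This section outlines the arguments. Complete proofs follow in the Supplementary Materials.

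### A. Inference advantage

The sum in Eq. (1) is proportional to the amplitude with which the quantum model produces the given output. An invalid output therefore never occurs.

Call each term of the sum a *hit*. A classical protocol fails when its output has equally many positive and negative hits. The extractor property says that conditioning on one more random hit barely changes the probability of a typical transcript. The players consequently cannot exclude hits of either sign. They could still succeed by finding an output with many hits of the same sign, which unknown hits would rarely cancel.

To exclude this, we run the protocol on inputs with $J=m^{\Omega(1)}$ planted hits. A rectangle that relies on $j$ hits gains a factor of about $\binom Jj$ in probability. The rectangles are disjoint and there are only polynomially many outputs, so rectangles that rely on more than a constant number $T$ of hits must be rare. A factorial moment bound then shows that exactly $T$ hits of each sign occur with constant probability.

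Finally, we restate the one-block inequality using an $L_\rho$ norm with $\rho$ slightly above one. In that form it multiplies across blocks and yields Eq. (2).

### B. Noise robustness

The players cannot distill their pairs without communicating. Each of them instead performs the local part of the hashing protocol [18] and outputs the measured syndrome bits. The translation rule decodes the remaining Pauli error and tests the corresponding amplitude. Classical players can then choose this error freely, so we prove the lower bound for all Pauli errors at once.

# Supplementary Materials

## S1. Preliminaries

Logarithms are to base two, and $(t)_j=t(t-1)\cdots(t-j+1)$. Unmarked expectations are uniform. We fix $\gamma\in(0,1/2]$, allow constants to depend on it, and assume that $m$ is sufficiently large. Put
$$
\kappa=m^\gamma,\qquad J=\lfloor m^{\gamma/2}\rfloor,\qquad \Delta=m-2\kappa .
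$$

### A. Classical models and rectangles

A rectangle is the product of a set of inputs of $A$ and a set of inputs of $B$. Fix all coins of a classical model of capacity $c$. If its output has at most $r\kappa$ bits, then the transcript and the output partition the inputs into at most $2^{c+r\kappa}$ rectangles. The output is constant on each rectangle. Bounds for such partitions extend to randomized models by averaging over the coins.

### B. Linear extractors

We use Trevisan's extractor [11, 12], with a polynomial added to obtain exact limited independence. We include the proof to make the parameters explicit.

**Lemma 1.** *There is a constant $D$ such that, for all large $m$, there are an integer $d\in[\log m,D\log m]$ and linear maps $L_u:\mathbb F_2^m\to\mathbb F_2^{2d}$, indexed by $u\in\mathbb F_2^d$, with the following properties.*

1. *For uniform $x$ and any $J$ distinct seeds, the values $L_ux$ are independent and uniform.*
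2. *If a random variable $X$ takes each value with probability at most $2^{-\kappa}$, and $u$ is uniform and independent of $X$, then $(u,L_uX)$ is within $\ell_1$-distance $m^{-2}$ of uniform.*
3. *The entries of $L_u$ are computable in space $O(\log m)$.*

*Proof.* **Design.** Fix a prime $q\ge72/\gamma$. Let $h$ be the largest integer with $q^h\le\log m$. Let $k$ be the least multiple of $2q^h$ with $k\ge16\log m$. Then $k\le18\log m$. Set $d=qk$ and $D=18q$.

Take the table of values of a polynomial of degree at most two on $\mathbb F_q^h$, and repeat it to form a word of length $k$. The graph of this word is a $k$-element subset of $[k]\times\mathbb F_q\cong[d]$. By the Schwartz–Zippel lemma, two such sets share at most $2k/q\le(\gamma/2)\log m$ elements. There are at least $q^{h^2/2}\ge2d$ of them. Let $I_1,\dots,I_{2d}$ be the first $2d$.

**Code.** Write $x=(\bar x,\Pi)$, where the last $2dJ$ bits specify a polynomial $\Pi$ of degree less than $J$ over $\mathbb F_{2^{2d}}$. For $\sigma\in\mathbb F_{2^{k/2}}$ and $\tau\in\mathbb F_2^{k/2}$, define
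$$
\mathrm{Enc}_{\bar x}(\sigma,\tau)=\tau\cdot\sum_j\bar x_j\sigma^j ,
$$
with field elements read as bit vectors. For distinct $\bar x$, the functions $(-1)^{\mathrm{Enc}_{\bar x}}$ have correlation between $0$ and $m2^{-k/2}\le m^{-7}$.

Suppose $v$ of them have correlation at least $m^{-3}$ with a function $\varphi:\{0,1\}^k\to[-1,1]$. Applying Cauchy–Schwarz to their sum gives $vm^{-3}\le(v+v^2m^{-7})^{1/2}$. Hence
$$
v\le2m^6. \tag{S1}
$$

**Maps.** Embed the seeds in $\mathbb F_{2^{2d}}$ by padding, and set
$$
L_ux=\big(\mathrm{Enc}_{\bar x}(u|_{I_i})\big)_{i\le2d}+\Pi(u).
$$
Property 1 follows by interpolation. Property 3 holds because all field elements and indices have $O(\log m)$ bits.

For property 2, fix a $\{0,1\}$-valued test $\mathcal T(u,z)$. Call $x$ *bad* if $\mathbb E_u\mathcal T(u,L_ux)\ge\mathbb E\mathcal T+m^{-2}/4$. Let $\mathcal T_\Pi(u,z)=\mathcal T(u,z+\Pi(u))$, which has the same mean as $\mathcal T$, and let
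$$
\varphi_i(u,z_{<i})=\mathbb E_{z_{\ge i}}\big[(-1)^{z_i}\mathcal T_\Pi(u,z)\big].
$$
For bad $x$, replace the uniform bits $z_i$ one at a time by $c_i(u)=\mathrm{Enc}_{\bar x}(u|_{I_i})$. By telescoping, some $i$ satisfies
$$
\mathbb E_u\big[\varphi_i(u,c_{<i}(u))(-1)^{c_i(u)}\big]\ge\frac{m^{-2}}{8d}\ge m^{-3}.
$$
Fix the bits of $u$ outside $I_i$ so that this inequality persists. Each earlier $c_j$ now depends on at most $(\gamma/2)\log m$ bits, so its table has at most $m^{\gamma/2}$ entries.

The first factor is thus a function of $u|_{I_i}$ that is specified by $\Pi$, $i$, the fixed bits and these tables. By Eq. (S1), the number of bad $x$ is at most
$$
2^{2dJ}\cdot2d\cdot2^d\cdot2^{2dm^{\gamma/2}}\cdot2m^6\le2^\kappa m^{-2}/4 .
$$
So $X$ is bad with probability at most $m^{-2}/4$, and every test has advantage at most $m^{-2}/2$. ∎

Properties 1 and 2 are preserved when the output of $L_u$ is truncated.

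## S2. Quantum advantage in inference

### A. The interference translation task

Choose constants in the following order:
$$
T=\Big\lceil\frac{4(6D+1)}\gamma\Big\rceil,\quad \Gamma=(8T+4)^{T+1},\quad b=\lceil\log(4^{T+1}\Gamma)\rceil,\quad \lambda=2^{-b},\quad \eta=\frac{\lambda^{2T}}{32\cdot4^T(T!)^2}.
$$
Set $N=2^d$, $\ell=d+b$, $Q=2^{\ell+1}$ and $K=d+\ell$. For large $m$ we have $\ell+1\le2d$. Let $(a_u(x),s_u(x))\in\mathbb F_2^\ell\times\mathbb F_2$ be the first $\ell+1$ bits of $L_ux$.

A *label* is a quadruple $o=(e,w,\alpha,\beta)$ with $e,\alpha\in\mathbb F_2^d$ and $w,\beta\in\mathbb F_2^\ell$. Its *amplitude* on blocks $x,x'\in\mathbb F_2^m$ is
$$
\mathcal A_o(x,x')=\sum_{u:\;a_u(x)+a_{u+e}(x')=w}(-1)^{s_u(x)+s_{u+e}(x')+\alpha\cdot u+\beta\cdot a_u(x)} .
$$
The entries $e$ and $\beta$ are needed only in the presence of noise. Since $J\ge m^{\gamma/4}$, the set $\mathcal O$ of labels satisfies
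$$
|\mathcal O|=2^{2K}\le m^{6D}\le J^T/m. \tag{S2}
$$

**Definition 1 (The task $R$).** In each block, the outputs $(w^A,\alpha^A)$ and $(w^B,\alpha^B)$ determine the label $(0,w^A+w^B,\alpha^A+\alpha^B,0)$. A block *fails* if the amplitude of its label is zero. A translation is valid if no block fails.

### B. Communication complexity of the task

Fix a label $o$. A *site* is a quadruple $z=(u,a,s,s')\in\mathbb F_2^d\times\mathbb F_2^\ell\times\mathbb F_2\times\mathbb F_2$. Its seed is $u$, and its sign is $(-1)^{s+s'+\alpha\cdot u+\beta\cdot a}$. For every seed, half of the sites have each sign. Define
$$
X_z=\{x:(a_u(x),s_u(x))=(a,s)\},\qquad X'_z=\{x':(a_{u+e}(x'),s_{u+e}(x'))=(a+w,s')\}.
$$
The site is a *hit* for $(x,x')$ if $(x,x')\in X_z\times X'_z$. Distinct hits have distinct seeds. Let $t_+$ and $t_-$ count the positive and negative hits, and put $t=t_++t_-$. Then $\mathcal A_o=t_+-t_-$.

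A *$j$-tuple* $Z$ is a sequence of $j\le J$ sites with distinct seeds. Let $X_Z$ and $X'_Z$ be the intersections of the corresponding sets. By Lemma 1, each has density exactly $Q^{-j}$.

Let $\mu$ be the uniform distribution on pairs of blocks. Define $\nu_o$ by choosing a uniform $J$-tuple $Z$ and then a uniform point of $X_Z\times X'_Z$. For fixed seeds, the sets $X_Z$ range uniformly over an equal partition of $\mathbb F_2^m$, and so do the sets $X'_Z$. Both marginals of $\nu_o$ are therefore uniform. Let $\nu$ be the average of $\nu_o$ over all labels. We abbreviate $f(x)g(x')$ to $fg$.

**Proposition 1 (One block).** *For every label $o$ and all $f,g:\mathbb F_2^m\to[0,2^\Delta]$ with means at most one,*
$$
\mathbb E_\mu\big[fg\,\mathbf 1\{\mathcal A_o=0\}\big]\ \ge\ 2\eta\,\mathbb Ef\,\mathbb Eg-\frac1m\mathbb E_\nu[fg]-\frac4m .
$$

To prove this, fix $o,f,g$, and put $F=f+1/m$ and $G=g+1/m$. Define
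$$
\Lambda(Z)=\mathbb E_{x\in X_Z}F(x)\cdot\mathbb E_{x'\in X'_Z}G(x').
$$
This quantity is positive and does not depend on the order of the sites. Let $\phi_j$ be its mean over uniform $j$-tuples, and let $\xi=J^{-T}\phi_J$. We have $\phi_0=\mathbb EF\,\mathbb EG$ and $\phi_J=\mathbb E_{\nu_o}[FG]\le|\mathcal O|\,\mathbb E_\nu[FG]$. Eq. (S2) then gives
$$
\xi\le\mathbb E_\nu[FG]/m. \tag{S3}
$$

**Lemma 2 (Adding random sites).** *Extend a fixed tuple $Z$, one site at a time, to a tuple $Z'$ of length at most $J$. Given the past, let each new site be uniform subject to avoiding a set of at most $J$ seeds that includes those already used. The new site may also be required to have a prescribed sign. Then, with probability at least $1-8J/m$,*
$$
0.9\,\Lambda(Z)\le\Lambda(Z')\le1.1\,\Lambda(Z).
$$

*Proof.* Consider one step from a tuple $Y$ of length less than $J$. Let $X$ have distribution proportional to $F$ on $X_Y$. Since $1/m\le F\le2^{\Delta+1}$, each value of $X$ has probability at most
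$$
\frac{2^{\Delta+1}}{2^mQ^{-J}/m}=2mQ^J2^{-2\kappa}\le2^{-\kappa}.
$$
Adding a site $(u,a,s,s')$ with an unused seed multiplies the first factor of $\Lambda$ by
$$
Q\Pr[(a_u(X),s_u(X))=(a,s)].
$$
By Lemma 1, this expression differs from $1$ by at most $m^{-2}$ on average over all sites. By Markov's inequality, it differs by more than $1/m$ on at most a $1/m$ fraction of them. The same holds for the second factor, since $(u+e,a+w,s')$ is also uniform.

As $N\ge2J$, the restrictions on seed and sign retain at least a quarter of all sites. So, except with probability $8/m$, both multipliers lie in $[1-1/m,1+1/m]$. A union bound over the steps finishes the proof, because $(1\pm1/m)^{2J}\in[0.9,1.1]$. ∎

**Lemma 3 (Moment growth).** $\phi_{2T+1}\le\Gamma(\phi_T+\xi)$.

*Proof.* Let $T<j\le2T+1$, and write $Z_{-i}$ for $Z$ with its $i$th site deleted. Call a $j$-tuple $Z$ *critical* if $\Lambda(Z)>4\Lambda(Z_{-i})$ for every $i$. Any other $j$-tuple satisfies $\Lambda(Z)\le4\sum_i\Lambda(Z_{-i})$. Hence
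$$
\phi_j\le4j\phi_{j-1}+\mathbb E\big[\Lambda(Z)\mathbf 1\{Z\text{ critical}\}\big]. \tag{S4}
$$

For a $J$-tuple $Z'$, define
$$
\operatorname{core}(Z')=\{i:\Lambda(Z')>2\Lambda(Z'_{-i})\}.
$$
Fix a critical $Z$ and extend it uniformly to a $J$-tuple $Z'$. For $i\le j$, the tuple $Z'_{-i}$ is an extension of $Z_{-i}$ of the kind allowed in Lemma 2. For $i>j$, it is distributed as a uniform extension of $Z$ to length $J-1$.

We apply Lemma 2 to $Z'$ and to each $Z'_{-i}$. Since $8J(J+1)/m\le0.1$, all of the following hold with probability at least $0.9$:

- $0.9\Lambda(Z)\le\Lambda(Z')\le1.1\Lambda(Z)$;
- $\Lambda(Z'_{-i})\le1.1\Lambda(Z_{-i})<1.1\Lambda(Z)/4$ for every $i\le j$;
- $\Lambda(Z'_{-i})\ge0.9\Lambda(Z)$ for every $i>j$.

They imply $\operatorname{core}(Z')=\{1,\dots,j\}$. Consequently,
$$
0.81\,\mathbb E\big[\Lambda(Z)\mathbf 1\{Z\text{ critical}\}\big]\le\mathbb E\big[\Lambda(Z')\mathbf 1\{\operatorname{core}(Z')=\{1,\dots,j\}\}\big]\le\phi_J\Big/\binom Jj .
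$$
The last step uses symmetry: the $\binom Jj$ possible cores of size $j$ define disjoint events with equal contributions to $\phi_J$.

Since $j>T$ is a constant, $\binom Jj\ge J^T$ for large $m$. Eq. (S4) therefore gives $\phi_j\le4j\phi_{j-1}+2\xi$, and so
$$
\phi_j+\xi\le(8T+4)(\phi_{j-1}+\xi).
$$
Iterating this $T+1$ times proves the lemma. ∎

*Proof of Proposition 1.* Let $\psi$ be the mean of $\Lambda$ over $2T$-tuples with $T$ sites of each sign. By symmetry, it is also the mean for any fixed ordering of these signs. Every sign pattern of length $T$ can be completed to such an ordering. Lemma 2 therefore gives
$$
\psi\ge\phi_T/2,\qquad\phi_T\ge\phi_0/2, \tag{S5}
$$
where the second bound comes from extending the empty tuple.

For all nonnegative integers $t_+,t_-$,
$$
(T!)^2\,\mathbf 1\{t_+=t_-=T\}\ \ge\ (t_+)_T(t_-)_T-(t)_{2T+1}. \tag{S6}
$$
Indeed, equality holds when $t\le2T$. When $t>2T$, we have $(t_+)_T(t_-)_T\le(t)_{2T}\le(t)_{2T+1}$.

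There are $(N)_j(4\cdot2^\ell)^j$ tuples of length $j$. Each contributes $Q^{-2j}\Lambda(Z)$ to $\mathbb E_\mu[FG\,(t)_j]$. Counting in the same way with prescribed signs, we obtain
$$
\mathbb E_\mu[FG\,(t)_j]=(N)_j2^{-j\ell}\phi_j,\qquad
\mathbb E_\mu[FG\,(t_+)_T(t_-)_T]=(N)_{2T}2^{-2T\ell}4^{-T}\psi .
$$
Let $\theta=(N)_{2T}2^{-2T\ell}4^{-T}/(T!)^2$. Since $N2^{-\ell}=\lambda$ and $(N)_{2T}\ge N^{2T}/2$, we have $16\eta\le\theta\le1$. Recall also that $4^T\lambda\Gamma\le1/4$. Eq. (S6), Lemma 3 and Eq. (S5) now give
$$
\begin{aligned}
\mathbb E_\mu\big[FG\,\mathbf 1\{\mathcal A_o=0\}\big]
&\ge\theta\big(\psi-4^T\lambda\phi_{2T+1}\big)\\
&\ge\theta\Big(\frac{\phi_T}2-\frac{\phi_T+\xi}4\Big)\ \ge\ 2\eta\phi_0-\xi .
\end{aligned}
$$
Both $\mu$ and $\nu$ have uniform marginals, so the nonnegative function $FG-fg$ has mean at most $3/m$ under either. The proposition follows from Eq. (S3), the bound $\phi_0\ge\mathbb Ef\,\mathbb Eg$, and $3/m+3/m^2\le4/m$. ∎

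We now pass from one block to many.

**Proposition 2 (Score of classical models).** *Suppose a classical model of capacity $c\le n$ outputs at most $r\kappa$ bits, and that the output determines a label for each block. Let $W$ be the number of failing blocks. Then*
$$
\mathbb E\,2^{-W}\le\exp\big[-\eta r(1-c/n-5\kappa/m)\big].
$$
*If $r=1$ and $c\le m-4\kappa$, then $\Pr[W=1]\ge\eta/2$.*

*Proof.* By Sec. S1A, it suffices to consider a partition into at most $2^C$ rectangles with fixed labels, where $C=c+r\kappa$. Define $\rho>1$ by
$$
1-1/\rho=\eta/(\Delta\ln2).
$$
Write $\|f\|_X=(\mathbb E_{x\in X}f(x)^\rho)^{1/\rho}$, and omit the subscript when $X=\mathbb F_2^m$. Put $B_o=1-\frac12\mathbf 1\{\mathcal A_o=0\}$.

**Step 1: a norm inequality.** We claim that all nonnegative $f,g$ satisfy
$$
\mathbb E_\mu[fgB_o]\le e^{-\eta+3/m}\|f\|\|g\|+\frac1m\mathbb E_\nu[fg]. \tag{S7}
$$
By homogeneity, assume $\mathbb Ef=\mathbb Eg=1$. Let $\operatorname{Ent}f=\mathbb E[f\log f]$ and $f_0=f\,\mathbf 1\{f\le2^\Delta\}$, and define $g_0$ likewise.

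Since $v\log v\ge-1$ for $v\ge0$, we have $\operatorname{Ent}f\ge\Delta(1-\mathbb Ef_0)-1$. Hence
$$
\mathbb Ef_0\,\mathbb Eg_0\ge\mathbb Ef_0+\mathbb Eg_0-1\ge1-\frac{\operatorname{Ent}f+\operatorname{Ent}g+2}\Delta .
$$
Applying Proposition 1 to $f_0,g_0$ and using $2\eta/\Delta\le1/m$ gives
$$
\mathbb E_\mu[fgB_o]\le1-\eta+\frac3m+\frac\eta\Delta(\operatorname{Ent}f+\operatorname{Ent}g)+\frac1m\mathbb E_\nu[fg].
$$
Jensen's inequality for the density $f$ yields $\mathbb Ef^\rho\ge2^{(\rho-1)\operatorname{Ent}f}$. Equivalently, $\|f\|\ge e^{\eta\operatorname{Ent}f/\Delta}$, and the same holds for $g$. Together with $1+v\le e^v$, this proves Eq. (S7).

**Step 2: tensorization.** The distribution $\nu$ is a mixture of uniform distributions on rectangles, and $\mathbb E_{x\in X}f\le\|f\|_X$. So there are rectangles $X_i\times X'_i$ and weights $\omega_i\ge0$, *independent of $o$, $f$ and $g$*, such that
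$$
\mathbb E_\mu[fgB_o]\le\sum_i\omega_i\|f\|_{X_i}\|g\|_{X'_i},\qquad\sum_i\omega_i=e^{-\eta+3/m}+\frac1m\le e^{-\eta+5/m}.
$$

Now let $f,g$ be nonnegative functions of $r$ blocks. Apply this inequality to the first block with the others held fixed. The two resulting norms are nonnegative functions of the remaining blocks of $A$ and of $B$, respectively, so we can continue block by block. Iterated $L_\rho$ norms give the $L_\rho$ norm on the product set. Therefore
$$
\mathbb E\Big[fg\prod_{j=1}^rB_{o_j}\Big]\le\sum_{\mathbf i=(i_1,\dots,i_r)}\omega_{i_1}\cdots\omega_{i_r}\,\|f\|_{X_{\mathbf i}}\|g\|_{X'_{\mathbf i}},
$$
where $X_{\mathbf i}=\prod_jX_{i_j}$ and $X'_{\mathbf i}=\prod_jX'_{i_j}$.

**Step 3: summing over the partition.** Let $\mu_{\mathbf i}$ be uniform on $X_{\mathbf i}\times X'_{\mathbf i}$. If $f$ and $g$ indicate the sides of a rectangle $\mathcal R$, the product of their norms is $\mu_{\mathbf i}(\mathcal R)^{1/\rho}$. The rectangles of the partition are disjoint, so Hölder's inequality gives
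$$
\sum_{\mathcal R}\mu_{\mathbf i}(\mathcal R)^{1/\rho}\le2^{C(1-1/\rho)}=e^{\eta C/\Delta}.
$$
It follows that $\mathbb E\,2^{-W}\le\exp(-\eta r+5r/m+\eta C/\Delta)$. For large $m$ we have $\kappa/m\le1/8$ and $5\le\eta\kappa$. The first of these gives
$$
\frac C\Delta=r\,\frac{c/n+\kappa/m}{1-2\kappa/m}\le r\Big(\frac cn+\frac{4\kappa}m\Big),
$$
and the second absorbs the term $5r/m$. This proves the first assertion.

**The case $r=1$.** If $c\le m-4\kappa$, then $C\le\Delta-1$. The rectangles with $\mu(\mathcal R)\ge2^{-\Delta}$ therefore have total measure at least $1/2$. For each of them, apply Proposition 1 to the indicators of its sides, normalized to have mean one:
$$
\mu(\mathcal R\cap\{\mathcal A_o=0\})\ge(2\eta-4/m)\,\mu(\mathcal R)-\nu(\mathcal R)/m .
$$
Summing over these rectangles gives $\Pr[W=1]\ge\eta-3/m\ge\eta/2$. ∎

### C. An exact quantum model

For each block the players share $K$ Bell pairs,
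$$
|\Phi\rangle=2^{-K/2}\sum_{u\in\mathbb F_2^d,\;v\in\mathbb F_2^\ell}|u,v\rangle_A|u,v\rangle_B .
$$
A player holding the block $x$ applies
$$
V_x|u,v\rangle=(-1)^{s_u(x)}|u,v+a_u(x)\rangle .
$$
The player then applies Hadamard gates to the first register and measures both registers. The outcomes are $(\alpha^A,w^A)$ for $A$ and $(\alpha^B,w^B)$ for $B$.

**Proposition 3.** *Suppose that $B$'s half of $|\Phi\rangle$ first suffers the Pauli error*
$$|u,v\rangle\mapsto(-1)^{\alpha_0\cdot u+\beta\cdot v}|u+e,v+w_0\rangle.$$
*Then every outcome of positive probability satisfies $\mathcal A_o(x,x')\ne0$, where*
$$
o=(e,\ w^A+w^B+w_0,\ \alpha^A+\alpha^B+\alpha_0,\ \beta). \tag{S8}
$$

*Proof.* Before the Hadamard gates, the state is
$$
2^{-K/2}\sum_{u,v}(-1)^{\alpha_0\cdot u+\beta\cdot v+s_u(x)+s_{u+e}(x')}\,|u,v+a_u(x)\rangle\,|u+e,v+w_0+a_{u+e}(x')\rangle .
$$
The outcome $w^A$ forces $v=w^A+a_u(x)$. The outcome $w^B$ then forces $a_u(x)+a_{u+e}(x')=w^A+w^B+w_0$. The Hadamard gates contribute the factor $2^{-d}(-1)^{\alpha^A\cdot u+\alpha^B\cdot(u+e)}$. The outcome therefore has amplitude
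$$
(-1)^{\alpha^B\cdot e+\beta\cdot w^A}\,2^{-K/2-d}\,\mathcal A_o(x,x').\qquad∎
$$

### D. Proof of Theorem 1

With no Pauli error, Proposition 3 shows that the model always satisfies Definition 1. It uses $rK=O(r\log m)$ Bell pairs.

For the one-pass implementation, let $\mathbf e_j$ be the $j$th unit vector. Linearity of $L_u$ gives $V_x=\prod_jV_{\mathbf e_j}^{x_j}$, so each input bit switches on one fixed unitary. To apply $V_{\mathbf e_j}$, loop over the $N=\operatorname{poly}(m)$ seeds $u_0$. For each seed, compute the flag $\mathbf 1\{u=u_0\}$, use it to add $a_{u_0}(\mathbf e_j)$ and to apply the sign $(-1)^{s_{u_0}(\mathbf e_j)}$, and uncompute it. This uses $O(d)$ ancillas and only $X$, $Z$, CNOT and Toffoli gates. By Lemma 1, the gate sequence is generated in space $O(\log m)$.

For the shallow implementation, note that each bit of $L_ux$ is a parity of $\operatorname{poly}(m)$ terms of the form $x_j\mathbf 1\{u=u_0\}$. Binary trees of CNOT and Toffoli gates compute and uncompute all these bits in depth $O(\log m)$, using $\operatorname{poly}(m)$ ancillas per block. This proves (a).

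The output has $2rK\le r\kappa$ bits, and $S(\mathcal M_C)=\Pr[W=0]\le\mathbb E\,2^{-W}$. Proposition 2 gives (b) and (c); when $c>n$, Eq. (2) is trivial. ∎

### E. Adding noise

Take $\gamma=1/2$. We use the hashing protocol of Bennett, DiVincenzo, Smolin and Wootters [18], with the decoding performed by the translation rule.

For each block, the players share $K'>K$ noisy pairs. These carry an error $P\sim\pi^{\otimes K'}$ on $B$'s side. For a Clifford unitary $U$, player $A$ applies $\overline U$ and player $B$ applies $U$. Since $\overline U\otimes U$ fixes the maximally entangled state, this changes the error to $UPU^\dagger$.

Both players measure their last $K'-K$ qubits in the computational basis. The sum of their outcomes is the $X$-part of $UPU^\dagger$ on these qubits, which we call the *syndrome*. The first $K$ pairs are left in the state $|\Phi\rangle$, up to the Pauli error obtained by restricting $UPU^\dagger$ to them.

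**Lemma 4.** *If $H(\pi)<1$, there are $K'=O(\log m)$, a Clifford unitary $U$, and a decoder that recovers $P$ from the syndrome with probability at least $1-1/m$.*

*Proof.* Let $\zeta=(1-H(\pi))/2$. By Hoeffding's inequality, there is a typical set $\mathcal E$ of at most $2^{(1-\zeta)K'}$ Pauli strings that has probability $1-2^{-\Omega(K')}$. The decoder returns the first element of $\mathcal E$ with the observed syndrome, or the identity if there is none.

Up to sign, a uniformly random Clifford unitary maps a nonidentity Pauli string to a uniform nonidentity one. Two distinct errors therefore share a syndrome with probability at most $2^{K-K'}$. Averaged over $U$, the decoder errs with probability at most $2^{-\Omega(K')}+2^{K-\zeta K'}$. This is at most $1/m$ when $K'$ is a sufficiently large multiple of $K$. Some fixed $U$ does at least as well as the average. ∎

The unitary $U$ is the same in all blocks and does not depend on the input. It needs $O(\log^2m)$ gates and can be found by exhaustive search.

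**Definition 2 (The task $R_\pi$).** Put $\vartheta=\eta\delta/4$. In each block, each player outputs $K'-K$ syndrome bits in addition to the output of Definition 1. The rule decodes the sum of the two syndrome strings, computes the resulting Pauli error on the first $K$ pairs, and forms the label (S8). A translation is valid if at most $\vartheta r$ blocks fail.

### F. Proof of Theorem 2

The quantum model measures and outputs the syndrome bits. It then runs the circuit of Sec. S2C on the remaining pairs. By Proposition 3, a block can fail only if its error is decoded incorrectly. These decoding errors are independent across blocks, and each has probability at most $1/m$.

With $j=\lfloor\vartheta r\rfloor+1$, the probability of an invalid translation is therefore at most
$$
\binom rjm^{-j}\le\Big(\frac e{\vartheta m}\Big)^j\le m^{-\vartheta r/2}
$$
on every input, once $m$ is large.

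For a classical model, the $2rK'\le r\kappa$ output bits determine a label in every block, whichever syndromes are reported. Proposition 2 therefore applies. If $c\le(1-\delta)n$ and $5\kappa/m\le\delta/2$, Markov's inequality gives
$$
S(\mathcal M_C)=\Pr[W\le\vartheta r]\le2^{\vartheta r}e^{-\eta\delta r/2}\le e^{-\eta\delta r/4}.\qquad∎
$$

**Remark (Noise on every gate).** We use the threshold theorem [19] in the following form. Below a constant rate of independent local noise, a circuit with $L$ locations and classical output can be simulated to variation distance $\epsilon$. Each qubit is replaced by a block of $\operatorname{polylog}(L/\epsilon)$ qubits, and each gate by a gadget on the corresponding blocks.

Apply this with $\epsilon=1/m$ to each of the $r$ noiseless circuits, including the preparation of their Bell pairs. After this input-independent preparation, no gadget connects $A$ to $B$. The blocks fail independently, each with probability at most $1/m$. Both estimates in the proof above then hold for the task of Definition 1 with $\vartheta r$ failures allowed, using $r\operatorname{polylog}m$ physical qubits. We make no claim about the numerical value of this threshold.
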